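# Superlinear Convergence, Uniformly in the Matrices, for Minimax Problems Built from Smooth Strongly Convex Functions and Linear Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak and Wiest proved that a variable metric method minimizes $\max_{1\le j\le p}g^j(A_jx)$ at an asymptotically linear rate, with a bound that depends on the matrices $A_j$ and on the optimal multipliers. They assumed strict complementary slackness and continuous, bounded, uniformly positive definite Hessians for the $g^j:\mathbb R^{d_j}\to\mathbb R$. We drop the first assumption and present a method, using only values and gradients, whose cost values converge R-superlinearly, uniformly in the matrices. The method is given the Hessian bounds and a modulus of continuity of the Hessians, and it solves convex subproblems exactly. For Lipschitz Hessians, accuracy $\varepsilon$ requires at most $[3d_j/\ln(d_j+1)]\ln\ln(1/\varepsilon)$ evaluations of $g^j$, plus a number independent of $\varepsilon$ and of the matrices. Among deterministic methods, the total is optimal within a factor of 3 as $\varepsilon\to0$. When $p\ge2$ and all $d_j=d\ge3$, it remains optimal within an absolute constant against deterministic methods that may evaluate all $p$ functions for the price of one.

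**Key Words.** Minimax, method of centers, superlinear convergence, conditioning, degeneracy, oracle complexity.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{1\le j\le p}g^j(A_jx),\tag{1}$$

where $g^j:\mathbb R^{d_j}\to\mathbb R$ and the $A_j$ are known matrices of any rank. We take the origin as the starting point; translations can be absorbed into the $g^j$. The following hypothesis is in force throughout.

**Hypothesis 1.1:** *The $g^j$ are twice continuously differentiable, and there are $0<l<L$ such that their Hessians satisfy $lI\preceq G^j(z)\preceq LI$ for all $z$.*

Let $\hat\psi$ be the minimum value and $\hat G$ the solution set. An *evaluation* returns the value and gradient of one $g^j$ at one point of $\mathbb R^{d_j}$. An *$\varepsilon$-solution* is a point with $\psi(x)\le\hat\psi+\varepsilon$.

In design applications, the $g^j$ are often well conditioned but costly to evaluate, while the matrices are badly scaled. For this situation, Polak and Wiest (Ref. 1) combined the Pshenichnyi method with a metric built from $R(\mu)=\sum_j\mu^jA_j^TA_j$, where $\mu$ estimates the optimal multiplier. Their Theorem 4.3 establishes asymptotically linear convergence under Hypothesis 1.1 and strict complementary slackness. Their bound on the convergence ratio still depends on the matrices and the multiplier. Their method is no better than linear in general, since it reduces to steepest descent when $p=1$ and $A_1=I$.

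The superlinear results known to us rest on regularity in the variable $x$. This is true of Han's method (Ref. 2) and of the Newton methods of order $3/2$ in Refs. 3 and 4, which use positive definiteness of Hessians with respect to $x$. Anitescu (Ref. 5) assumes quadratic growth, Lee and Wright (Ref. 6) assume a Hölderian error bound, and the recent quasi-Newton minimax method of Ref. 7 assumes strong convexity in $x$ and strict complementarity. When such properties hold for (1), their constants depend on the matrices. Methods that give each function its own curvature term appear in Refs. 8–10, and Ref. 10 obtains global linear rates in this way.

The closest work in spirit is that of Dong, Jiang, Lee, Padmanabhan and Ye (Ref. 11). For linearly coupled, possibly nonsmooth convex components, they keep inner and outer approximations and query only a component whose approximation is inadequate. They need $O(m\log(m/\varepsilon))$ evaluations, with $m=\sum_jd_j$, regardless of conditioning. We know of no earlier superlinear bound for (1) that is independent of the matrices.

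We obtain such bounds with a new algorithm. Its initial data enter the bounds only through

$$\Delta\triangleq\max_j\{\psi(0)-g^j(0)+\|\nabla g^j(0)\|^2/l\},\tag{2}$$

which does not involve the $A_j$. The results are as follows.

(i) Given $l$, $L$ and a modulus of continuity of the Hessians on a bounded set, the algorithm finds an $\varepsilon$-solution with $o(\ln(1/\varepsilon))$ evaluations, uniformly in $n$ and the matrices (Theorem 3.1).

(ii) Given a Lipschitz constant for the Hessians, it needs at most

$$\sum_j\Gamma(d_j)\ln\ln(1/\varepsilon)+O(1),\qquad \Gamma(d)\triangleq\min_{m=1,2,\dots}\frac{d+m}{\ln(1+m/2)},\tag{3}$$

evaluations, again uniformly. Theorem 3.2 gives an explicit global bound. The choice $m=2d$ shows that $\Gamma(d)\le3d/\ln(d+1)$, and $m=\lceil d/\ln d\rceil$ shows that $\Gamma(d)\le(1+o(1))d/\ln d$ as $d\to\infty$.

(iii) For deterministic algorithms, $\Gamma(d_j)$ in (3) cannot be reduced below $d_j/\ln(d_j+1)$. Moreover, if $p\ge2$ and all $d_j=d\ge3$, badly scaled matrices can force the functions to be resolved one after another. Then order $p(d/\ln d)\ln\ln(1/\varepsilon)$ rounds are needed, even if every function is evaluated in every round (Theorem 4.1).

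Our algorithm descends from Huard's method of centers (Ref. 12), and inequality (10) below adapts the ellipsoidal bound for analytic centers (Ref. 13). Selective evaluation based on two-sided models is as in Ref. 11. Reusing a difference matrix for several steps is Shamanskii's device; see Brent (Ref. 14). The lower bounds use the resisting oracle technique of Ref. 15, and a doubly logarithmic lower bound for a single function appears in Ref. 16. The new ingredients are the decoupling of the $p$ functions in Lemma 3.1, the count in Lemma 3.2, and the chain of functions in Theorem 4.1(b).

We develop the algorithm in Section 2, analyze it in Section 3, and prove the lower bounds in Section 4.

## 2. Development of the Method of Centers

We first give the motivation. Suppose that each $g^j$ lies between a lower and an upper model. The upper models certify a cost level $t$, and the lower models define a set containing all solutions. At a center of this set, some upper model is at least $t$. The slack of the corresponding lower model is therefore at most the gap between the two models. By centrality and strong convexity, the $j$th argument of every later center lies within a distance proportional to the square root of that gap. Thus a model error of order $r^3$ confines later arguments to a radius of order $r^{3/2}$, whatever the matrices are.

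Fix thresholds $0<\nu\le\tau$, write $\ln_+=\max\{\ln,0\}$, and define

$$\omega(s)\triangleq s\left[1+\tfrac12\ln_+(\nu/s)\right]^2,\qquad \varphi(s)\triangleq\int_0^s\frac{d\xi}{\omega(\xi)},\qquad r(s)\triangleq2\sqrt{p\,\omega(s)/l}.\tag{4}$$

The function $\omega$ is continuous and nondecreasing, with $\omega(s)\ge s$ and $\omega(0+)=0$. Hence $\varphi$ is increasing and concave, and $\varphi(s)/s\to\infty$ as $s\downarrow0$. Explicitly, $\varphi(s)=4/(2+\ln(\nu/s))$ for $0<s\le\nu$, and $\varphi(s)=2+\ln(s/\nu)$ for $s\ge\nu$. Unlike the logarithm, $\varphi$ is bounded below.

Let $\Omega\ge0$ be a nondecreasing function with $\Omega(0+)=0$, which will bound the variation of the Hessians, and put

$$\eta_j(r)\triangleq\Omega(r)+\sqrt{d_j}\,\Omega(r/\sqrt{d_j}).$$

For a point $\zeta$ and a symmetric matrix $B$, let

$$q^j(z;\zeta,B)\triangleq g^j(\zeta)+\langle\nabla g^j(\zeta),z-\zeta\rangle+\tfrac12\langle z-\zeta,B(z-\zeta)\rangle.$$

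For each $j$, the algorithm stores a finite set $Z^j\subset\mathbb R^{d_j}$ and a list of *records* $(\zeta,B,\eta,D)$, where $D$ is a closed ball. The lower model is

$$\underline g^j(z)\triangleq\max\Big\{\max_{\zeta\in Z^j}q^j(z;\zeta,lI)-\tfrac l4\operatorname{dist}(z,Z^j)^2,\ \max_{\text{records}}q^j(z;\zeta,B-\eta I)\Big\},\tag{5}$$

with the second term omitted when there are no records. The distance term deliberately weakens the model, so that every new point of $Z^j$ produces measurable progress.

The upper model $\overline g^j$ is the largest convex function that lies below $q^j(\cdot;\zeta,LI)$ everywhere for each $\zeta\in Z^j$, and below $q^j(\cdot;\zeta,B+\eta I)$ on $D$ for each record. A subscript $i$ denotes a model at the start of iteration $i$.

**Algorithm 2.1:**

*Data:* $l,L,\Omega$; $\varepsilon>0$; $0<\nu\le\tau$; positive integers $m_1,\dots,m_p$.

*Step 0:* Evaluate each $g^j$ at $0$. Set $Z^j=\{0\}$, with no records, and set $i=0$.

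*Step 1:* Compute

$$t_i=\min_x\max_j\overline g^j_i(A_jx),\qquad b_i=\min_x\max_j\underline g^j_i(A_jx),$$

and a minimizer $x_i$ of the first problem. If $t_i-b_i\le\varepsilon$, return $x_i$.

*Step 2:* With $s_i^j(x)\triangleq t_i-\underline g_i^j(A_jx)$ and $S_i\triangleq\{x\mid s_i^j(x)\ge0\text{ for all }j\}$, compute a maximizer $y_i$ in

$$\Phi_i\triangleq\max_{x\in S_i}\sum_j\varphi(s_i^j(x)).\tag{6}$$

*Step 3:* Select $j$ with $\overline g_i^j(A_jy_i)\ge t_i$. Set $z=A_jy_i$ and $\sigma=s_i^j(y_i)$, and evaluate $g^j$ at $z$.

*Step 4:* If $\sigma\ge\tau$ (a *coarse step*), add $z$ to $Z^j$. If $\sigma<\tau$ (a *fine step*), add a record $(z,B,\eta,D)$ for $g^j$, as follows.

(a) If the number of earlier records of $g^j$ is a multiple of $m_j$, zero included, let $D$ have center $z$ and radius $r(\sigma)$, and let $\eta=\eta_j(r(\sigma))$. With $\delta=r(\sigma)/\sqrt{d_j}$, let $B$ be the symmetric part of the matrix with columns $[\nabla g^j(z+\delta e_k)-\nabla g^j(z)]/\delta$. This costs $d_j$ more evaluations.

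(b) Otherwise, copy $B,\eta,D$ from the latest record of $g^j$.

*Step 5:* Increase $i$ by one and return to Step 1. ■

The index in Step 3 exists by the definition of $t_i$, and it satisfies

$$\sigma\le\overline g_i^j(z)-\underline g_i^j(z).\tag{7}$$

We use the notation $s_i^j,S_i,\Phi_i$ also at the iteration where the algorithm stops. Call a record of $g^j$ *sound* if

$$\eta\le l/4,\qquad \zeta\in D,\qquad A_j\hat G\subset D,\qquad \|G^j(z)-B\|\le\eta\quad\text{for all }z\in D.$$

**Proposition 2.1:** *Suppose that all records present at iteration $i$ are sound. Then $\underline g_i^j-\frac l4\|\cdot\|^2$ is convex, the subproblems have solutions, and*

$$b_i\le\hat\psi\le\psi(x_i)\le t_i,\qquad \hat G\subset S_i.\tag{8}$$

*For $k\le i$, we have $s_i^j\le s_k^j$ and $S_i\subset S_k$. Every $x\in S_i$ satisfies $s_i^j(x)\le\Delta$ and $\|A_jx\|\le4\sqrt{\Delta/l}$.*

**Proof:** The first term in (5) is the maximum, over $\zeta,\zeta'\in Z^j$, of the quadratics $q^j(z;\zeta,lI)-\frac l4\|z-\zeta'\|^2$, whose Hessian is $\frac l2I$. For a sound record, $B-\eta I\succeq(l-2\eta)I\succeq\frac l2I$. This proves the convexity claim.

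By Taylor's theorem, $g^j$ lies between $q^j(\cdot;\zeta,lI)$ and $q^j(\cdot;\zeta,LI)$. For a sound record, it also lies between $q^j(\cdot;\zeta,B\pm\eta I)$ on $D$. Hence $g^j\le\overline g_i^j<\infty$ everywhere, and $\underline g_i^j\le g^j$ on $A_j\hat G$. All these functions are continuous and coercive. Problem (1) and the subproblems involve $x$ only through $(A_1x,\dots,A_px)$, which ranges over a closed subspace. So their extrema are attained, and (8) follows.

Adding information raises the lower models and lowers the upper models, which gives the monotonicity. Finally, $t_0\le\psi(0)$ gives

$$s_0^j(x)\le\Delta-\tfrac l4\|A_jx+2\nabla g^j(0)/l\|^2.$$

Since $\|\nabla g^j(0)\|\le\sqrt{l\Delta}$, the last two bounds follow. ■

**Proposition 2.2:** *Suppose, in addition, that the algorithm does not stop at iteration $i$, and let $\sigma^j=s_i^j(y_i)$. Then all $\sigma^j$ are positive, and for $x\in S_i$,*

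$$\sum_j\frac{s_i^j(x)+\frac l4\|A_j(x-y_i)\|^2-\sigma^j}{\omega(\sigma^j)}\le0.\tag{9}$$

*Consequently, for every $j$,*

$$\|A_j(x-y_i)\|\le r(\sigma^j)\quad\text{for all }x\in S_i,\tag{10}$$

$$\varepsilon<p\,\omega(\sigma^j).\tag{11}$$

**Proof:** Let $\bar x$ attain $b_i$. All its slacks are at least $t_i-b_i>\varepsilon$. Move from $y_i$ a fraction $\alpha$ of the way to $\bar x$. By concavity, each term in (6) decreases by at most $O(\alpha)$, while a term with $\sigma^j=0$ would increase by at least $\varphi(\alpha\varepsilon)$. Since $\varphi(s)/s\to\infty$, optimality of $y_i$ forces every $\sigma^j>0$.

For $x\in S_i$ and $0<\alpha<1$, strong convexity of the lower models gives

$$s_i^j(y_i+\alpha(x-y_i))\ge\sigma^j+\alpha\left[s_i^j(x)-\sigma^j+(1-\alpha)\tfrac l4\|A_j(x-y_i)\|^2\right].$$

Apply $\varphi$, sum over $j$, and use optimality of $y_i$. Dividing by $\alpha$ and letting $\alpha\downarrow0$ gives (9).

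Since $\sum_j\sigma^j/\omega(\sigma^j)\le p$ and the slacks of $x$ are nonnegative, (9) implies

$$s_i^j(x)+\tfrac l4\|A_j(x-y_i)\|^2\le p\,\omega(\sigma^j).$$

This proves (10), and the choice $x=\bar x$ proves (11). ■

Inequality (9) places $S_i$ in a ball of the Polak–Wiest metric $R(\mu)$, with $\mu^j$ proportional to $1/\omega(\sigma^j)$. We will not need these weights to converge.

## 3. Rate of Convergence of the Method of Centers

The next two lemmas assume the following condition on the data. Note that $r(\tau)=2\sqrt{p\tau/l}$ does not depend on $\nu$.

**Hypothesis 3.1:** *For every $j$,*

*(i) $\|G^j(z)-G^j(z')\|\le\Omega(\|z-z'\|)$ whenever $\|z\|,\|z'\|\le4\sqrt{\Delta/l}+r(\tau)$;*

*(ii) $\eta_j(r(\tau))\le l/(8p)$.*

**Lemma 3.1:** *All records are sound. After the first fine step with index $j$, every step with index $j$ is fine. If $\sigma_0,\sigma_1,\dots$ are the values of $\sigma$ at the successive fine steps with index $j$, then*

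$$\sigma_{k+1}\le\eta_j(r(\sigma_a))\,r(\sigma_k)^2,\qquad a=m_j\lfloor k/m_j\rfloor.\tag{12}$$

**Proof:** We use induction on the iterations. Suppose that the assertions hold before iteration $i$, and that this iteration selects $j$, $z$ and $\sigma$.

Suppose first that $g^j$ already has records. Let $(z_k,B,\eta,D)$ be the latest, so that $B,\eta,D$ were computed at its fine step number $a$. The point $y_i$ belongs to all the earlier sets $S$. Applying (10) at fine steps $a$ and $k$ gives $z\in D$ and $\|z-z_k\|\le r(\sigma_k)$. By (7),

$$\sigma\le q^j(z;z_k,B+\eta I)-q^j(z;z_k,B-\eta I)\le\eta\,r(\sigma_k)^2.$$

As $\sigma_a,\sigma_k<\tau$, the right side is at most $(l/8p)(4p\tau/l)=\tau/2$. So the step is fine and (12) holds. A record created by Step 4(b) is sound, because $z\in D$.

Now consider any record created by Step 4(a). We have $\eta\le\eta_j(r(\tau))\le l/4$, and $A_j\hat G\subset D$ by (8) and (10). By Proposition 2.1, $D$ lies in the ball of Hypothesis 3.1(i). Each difference quotient is within $\Omega(\delta)$ of the corresponding column of $G^j(z)$. Using the Frobenius norm, $\|B-G^j(z)\|\le\sqrt{d_j}\,\Omega(\delta)$. On $D$, the Hessian differs from $G^j(z)$ by at most $\Omega(r(\sigma))$. Hence the record is sound. ■

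Recursion (12) involves neither the matrices nor the steps taken for the other functions. It remains to count the coarse steps, which may be interleaved with fine steps in any order.

**Lemma 3.2:** *Distinct points of $Z^j$ are at least $\sqrt{2\tau/L}$ apart. The total number of coarse steps is at most*

$$N_c\triangleq8p\,\frac Ll\left(2+\ln_+\frac\Delta\nu\right).\tag{13}$$

**Proof:** Let iteration $i$ be a coarse step with index $j$. Let $Z$ be the set $Z^j$ before the step, and put $\rho=\operatorname{dist}(z,Z)$. Applying (7) with a point of $Z$ nearest to $z$ gives

$$\tau\le\sigma\le\left(\tfrac{L-l}2+\tfrac l4\right)\rho^2\le\tfrac L2\rho^2.\tag{14}$$

This proves the first assertion.

Take $x\in S_{i+1}$, and put $\alpha=\|A_jx-z\|$ and $\beta=\operatorname{dist}(A_jx,Z)$. Then $\alpha+\beta\ge\rho$. By Lemma 3.1, $g^j$ has no records, so the step raises $\underline g^j(A_jx)$ by at least $\frac l4(\beta^2-\min\{\alpha,\beta\}^2)$. Therefore

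$$s_i^j(x)-s_{i+1}^j(x)+\tfrac l4\alpha^2\ge\tfrac l4\max\{\alpha,\beta\}^2\ge l\rho^2/16.$$

Concavity of $\varphi$, inequality (9), and $s_{i+1}^k\le s_i^k$ now give

$$\begin{aligned}
\sum_k\varphi(s_{i+1}^k(x))-\Phi_i
&\le\sum_k\frac{s_{i+1}^k(x)-\sigma^k}{\omega(\sigma^k)}\\
&\le-\sum_k\frac{s_i^k(x)-s_{i+1}^k(x)+\frac l4\|A_k(x-y_i)\|^2}{\omega(\sigma^k)}
\le-\frac{l\rho^2}{16\,\omega(\sigma)}.
\end{aligned}$$

Since $\sigma\ge\nu$, we have $\omega(\sigma)=\sigma$, and (14) yields $\Phi_{i+1}\le\Phi_i-l/(8L)$. Fine steps do not increase $\Phi_i$, and $0\le\Phi_i\le p\varphi(\Delta)$. This proves (13). ■

Our first theorem places no restriction on the problem beyond Hypothesis 1.1, since continuous Hessians have a modulus of continuity on every ball.

**Theorem 3.1:** *Let $\Omega$ be a common modulus of continuity of the $G^j$ on the balls of radius $4\sqrt{\Delta/l}+1$ about the origin. Fix $\tau>0$ so small that $2\sqrt{p\tau/l}\le1$ and Hypothesis 3.1(ii) holds. For $0<\varepsilon\le\tau$, run Algorithm 2.1 with $\nu=\varepsilon/p$ and all $m_j=1$. It returns an $\varepsilon$-solution after at most $N(\varepsilon)$ evaluations, where the function $N$ depends only on $p,d_1,\dots,d_p,l,L,\Delta,\Omega,\tau$, and*

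$$\lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\ln(1/\varepsilon)}=0.$$

**Proof:** The points of $Z^j$ are $\sqrt{2\tau/L}$-separated and lie in a ball of radius $4\sqrt{\Delta/l}$ in $\mathbb R^{d_j}$. So the number of coarse steps is bounded independently of $\varepsilon$ and the matrices.

By (11), every value of $\sigma$ exceeds $\nu$, and hence $\omega(\sigma)=\sigma$. Recursion (12) becomes

$$\sigma_{k+1}\le(4p/l)\,\eta_j\big(2\sqrt{p\sigma_k/l}\big)\,\sigma_k\le\sigma_k/2.$$

Thus $\sigma_k\le2^{-k}\tau$. Substituting this bound back, we see that fine step number $k$ can occur only if

$$\frac\varepsilon p<\tau\prod_{h<k}\theta_h,\qquad \theta_h\triangleq\frac{4p}l\,\eta_j\big(2\sqrt{p2^{-h}\tau/l}\big).$$

Since $\theta_h\to0$, the number of fine steps is $o(\ln(1/\varepsilon))$. Each costs $d_j+1$ evaluations. The algorithm therefore stops, and its output is an $\varepsilon$-solution by (8). ■

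**Theorem 3.2:** *Suppose that the $G^j$ are Lipschitz continuous with constant $M>0$. Let $m_j$ be positive integers, $\lambda_j=1+m_j/2$, and $\Lambda=\max_j\lambda_j$. Run Algorithm 2.1 with*

$$\Omega(r)=Mr,\qquad \nu=\tau=\frac{l^3}{256\,e^{16}\Lambda^4M^2p^3}.\tag{15}$$

*For every $n$, all matrices $A_j$, and $0<\varepsilon\le\tau$, it returns an $\varepsilon$-solution after at most*

$$p+8p\,\frac Ll\left(2+\ln_+\frac\Delta\tau\right)+\sum_j(d_j+m_j)\left(1+\frac{\ln\big(12\ln(4p\tau/\varepsilon)\big)}{\ln\lambda_j}\right)\tag{16}$$

*evaluations. The $j$th summand bounds the evaluations of $g^j$ made in fine steps.*

**Proof:** Here $\eta_j(r)=2Mr$, and

$$(4p/l)\,\eta_j(r(s))=e^{-8}\Lambda^{-2}\sqrt{\omega(s)/\tau}.$$

In particular, Hypothesis 3.1 holds. Step 0 and Lemma 3.2 account for the first two terms of (16).

Fix $j$, and write $m=m_j$ and $\lambda=\lambda_j$. Recursion (12) gives

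$$\sigma_{k+1}\le e^{-8}\lambda^{-2}\sqrt{\omega(\sigma_a)/\tau}\;\omega(\sigma_k).$$

Put $V_k=2+\ln(\tau/\sigma_k)>2$, so that $\omega(\sigma_k)=\tau e^{2-V_k}V_k^2/4$. Taking logarithms,

$$V_{k+1}\ge\left[V_k-2\ln(V_k/2)\right]+V_a/2-\ln(V_a/2)+7+2\ln\lambda.\tag{17}$$

The bracket is nondecreasing in $V_k$ on $[2,\infty)$.

Let $a$ be a multiple of $m$, and put $\beta=(V_a-\sqrt{V_a})/2$. We claim that $V_k\ge W_k\triangleq V_a+(k-a)\beta$ for each fine step $k\in[a,a+m]$ that occurs. This is clear for $k=a$. If it holds for some $k<a+m$, then $2\le W_k\le\lambda V_a$, and (17) gives

$$V_{k+1}\ge W_k+V_a/2-3\ln(V_a/2)+7\ge W_k+\beta.$$

The last inequality holds because $3\ln(V/2)-\sqrt V/2$ is largest at $V=144$, where it equals $3\ln72-6<7$. This proves the claim. In particular,

$$V_{a+m}\ge\lambda V_a-(\lambda-1)\sqrt{V_a}.$$

With $Y=\sqrt{V_a}-1$, the right side equals $\lambda Y^2+(\lambda+1)Y+1\ge(\sqrt\lambda\,Y+1)^2$. Thus each cycle of $m$ fine steps multiplies $\sqrt V-1$ by at least $\sqrt\lambda$. If fine step number $hm$ occurs, it follows that

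$$V_{hm}\ge(\sqrt2-1)^2\lambda^h\ge\lambda^h/6.$$

On the other hand, (11) and $V/4\le e^{V/4-1}$ give $\varepsilon<4p\tau e^{-V_{hm}/2}$. Hence $\lambda^h<12\ln(4p\tau/\varepsilon)$. Each cycle costs at most $d_j+m$ evaluations, which proves (16). The output is an $\varepsilon$-solution by (8). ■

Choosing $m_j$ to attain $\Gamma(d_j)$ gives (3). The leading term does not involve $l$, $L$ or $M$, and it can be attained without knowing them. Indeed, run the algorithm with $1/l=L=M=(\ln\ln(1/\varepsilon))^{1/4}$. These bounds are valid once $\varepsilon$ is below a threshold that depends only on the $g^j$, and the second term of (16) is then $o(\ln\ln(1/\varepsilon))$.

The following familiar type of example shows how degenerate the problems covered by these theorems can be.

**Example 3.1:** For $p\ge2$ and $x=(\xi_1,\dots,\xi_p)$, let

$$\psi(x)=\max\Big\{\xi_1^2,\ \max_{2\le j\le p}(\xi_{j-1}^2+\xi_j^2-\xi_{j-1})\Big\}.$$

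This has the form (1) with $d_j\le2$. The only minimizer is $0$. All functions are active there and the only multiplier is $(1,0,\dots,0)$, so strict complementary slackness fails. On the curve $\xi_{j-1}=2\xi_j^2$, $0\le\xi_p\le1/2$, we have $\psi(x)=(2\xi_p)^{2^p}/4$. So quadratic growth fails as well, and $\operatorname{dist}(x,\hat G)=O((\psi(x)-\hat\psi)^\gamma)$ is false for every $\gamma>2^{-p}$. ■

## 4. Limits on the Rate of Convergence of Deterministic Algorithms

Fix $p,d_1,\dots,d_p$, $0<l<L$, $M>0$ and $\Delta_0>0$. Let $\mathcal P$ be the class of problems (1) that satisfy Hypothesis 1.1, have $M$-Lipschitz Hessians, and have $\Delta\le\Delta_0$. The dimension $n$ and the matrices are arbitrary. An algorithm is given these constants, the matrices and $\varepsilon$, and may evaluate the functions anywhere. In one *round*, it evaluates every $g^j$, each at a point of its choice.

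**Theorem 4.1:** *Consider deterministic algorithms that return an $\varepsilon$-solution of every problem in $\mathcal P$. As $\varepsilon\to0$:*

*(a) The worst-case number of evaluations is at least*

$$\sum_j\frac{d_j}{\ln(d_j+1)}\ln\ln(1/\varepsilon)-O(1).$$

*(b) If $p\ge2$ and all $d_j=d\ge3$, the worst-case number of rounds is at least*

$$(1-o(1))\,\lfloor p/2\rfloor\,\frac{d-2}{\ln(d-1)}\,\ln\ln(1/\varepsilon).$$

*For $d=3$, this holds even if evaluations return derivatives of all orders.*

We need two auxiliary lemmas about a single function. In both, a *quadratic with center $c$* means $q(w)=\frac12\langle w-c,H(w-c)\rangle$ on $\mathbb R^d$, with $H\succ0$.

**Lemma 4.1:** *Let $q_0$ have center $c_0$ and Hessian $\frac12I\preceq H_0\preceq2I$. Let $r>0$ and $0<\beta\le1/(24d)$. Suppose that points $w_1,\dots,w_d$ within distance $r$ of $c_0$ are presented one at a time. After seeing $w_k$, one can choose a quadratic $q_k$, with center $c_k$ and Hessian $H_k$, in such a way that for every $k$ the function $q_d-q_k$ and its gradient vanish at $w_k$, and*

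$$\|H_d-H_0\|\le8d\beta,\qquad\|c_d-c_0\|\le6d\beta r,\qquad\|w_k-c_d\|\ge\beta^dr/4.\tag{18}$$

**Proof:** Choose nested affine subspaces $X_k\ni w_1,\dots,w_k$ with $\dim X_k=k-1$, and write $\rho_k^2=2\min_{X_k}q_k$. Take $H_1=H_0$ and $c_1=c_0\pm\beta re_1$, with the sign chosen so that $\|w_1-c_1\|\ge\beta r$. Then $\beta r/\sqrt2\le\rho_1\le3r$.

Given $q_k$ with $k<d$, use coordinates in which $H_k=I$ and the origin is the projection of $c_k$ on $X_k$. Then $c_k=\rho_ku$ for a unit vector $u\perp X_k$. As $X_k$ has codimension at least two, there is a unit vector $v$ orthogonal to $u$ and $X_k$. Set

$$H_\pm=[I\pm\beta(uv^T+vu^T)]^{-1},\qquad c_\pm=\rho_k(u\pm\beta v).$$

We have $H_\pm c_\pm=c_k$ and $\langle c_\pm,c_k\rangle=\rho_k^2$. So the corresponding quadratics differ from $q_k$ by $\frac12\langle w,(H_\pm-I)w\rangle$, which vanishes on $X_k$ together with its gradient.

Let $P$ be the orthogonal projector onto $X_{k+1}^\perp$. Since $X_{k+1}$ adds one dimension to $X_k$, we have $\|Pu\|^2+\|Pv\|^2\ge1$. Hence $\|Pc_+\|^2+\|Pc_-\|^2\ge2\beta^2\rho_k^2$. Define $q_{k+1}$ by a sign for which $\|Pc_\pm\|\ge\beta\rho_k$. Then

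$$(1+\beta)^{-1}H_k\preceq H_{k+1}\preceq(1-\beta)^{-1}H_k,\qquad \frac{\beta^2\rho_k^2}{1+\beta}\le\rho_{k+1}^2\le\rho_k^2.$$

Return to the original coordinates. Since $(1+\beta)^d\le(1-\beta)^{-d}\le2$, all $H_k$ lie between $\frac14I$ and $4I$. Each step therefore changes the Hessian by at most $8\beta$ and the center by at most $2\beta\rho_k\le6\beta r$. Finally, $4\|w_k-c_d\|^2\ge\rho_d^2\ge\beta^{2d}r^2/4$. ■

Let $\chi$ denote a fixed smooth radial cutoff function, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the open unit ball.

**Lemma 4.2:** *Let $d\ge1$ and $0<M_0\le1/2$. There is $\vartheta=\vartheta(d,M_0)\in(0,1)$ such that, for each $r_0\in(0,1/2]$, queries in $\mathbb R^d$ can be answered with the following property. For every $E\ge1$, the first $dE$ answers are the values and gradients of a smooth function $g(w)=\frac12\|w\|^2+\pi(w)$, where*

*(i) $\pi(w)=0$ for $\|w\|\ge r_0$, and $\|\nabla^k\pi\|\le M_0r_0^{3-k}$ for $0\le k\le3$;*

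*(ii) $g$ has minimum value $0$, attained at a point whose distance from each of these queries is at least $(\vartheta r_0/4)^{(d+1)^E}$.*

*For $d=1$, the answers may include derivatives of all orders.*

**Proof:** In (i), the bounds for $k<3$ follow by integration from the support condition and the bound for $k=3$.

After $di$ queries, we maintain a function $g_i$ that satisfies (i) and agrees with all answers. We also maintain an open ball $U_i$, with center $\hat c_i$ and radius $r_i$, that contains no query and on which $g_i$ is a quadratic $q_0$ with center $\hat c_i$. Initially, $g_0=\frac12\|\cdot\|^2$ and $\hat c_0=0$. By (i), the Hessian of $g_i$ lies between $\frac12I$ and $2I$, so $\hat c_i$ is its global minimizer.

For the next $d$ queries, apply Lemma 4.1 with $r=r_i$ and $\beta=\vartheta r_i$, where $\vartheta\le1/(24d)$. If a query lies outside $U_i$, present $\hat c_i$ to that lemma in its place. Answer the $k$th query using

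$$g_i(w)+\chi\big((w-\hat c_i)/r_i\big)\,[q_k(w)-q_0(w)],$$

and let $g_{i+1}$ be this function for $k=d$. It agrees with all answers so far. At queries from earlier groups, the correction vanishes to all orders, which gives the assertion for $d=1$.

By (18), $\|\nabla^k(q_d-q_0)\|\le C\beta r_i^{2-k}$ on $U_i$ for $k\le2$. So the third derivative of the correction is at most $C'\vartheta$, where $C,C'$ depend only on $d$. Choose $\vartheta\le M_0/C'$. The third derivative of $g_i$ vanishes on $U_i$, so (i) is preserved.

Let $U_{i+1}$ have the same center as $q_d$, and radius $r_{i+1}=\vartheta^dr_i^{d+1}/4$. By (18), it contains no query and lies where the cutoff equals $1$. This completes the induction. The recursion gives $\vartheta r_{i+1}/4\ge(\vartheta r_i/4)^{d+1}$, and (ii) follows. ■

**Proof of Theorem 4.1:** Replacing every $g^j(z)$ by $\alpha g^j(z/\beta)$ multiplies $l,L$ by $\alpha/\beta^2$, multiplies $M$ by $\alpha/\beta^3$, and multiplies $\Delta_0,\varepsilon$ by $\alpha$. We may therefore assume that $l<1<L$ and $\Delta_0\ge3+4/l$. Put $M_1=\min\{M,1-l,L-1,1/2\}$.

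*(a)* Let the $A_j$ select disjoint blocks of coordinates. Answer for each $g^j$ by Lemma 4.2, with $M_0=M_1$ and $r_0=1/2$. Every finite sequence of answers is consistent with a problem in $\mathcal P$ having $\hat\psi=0$, so we may suppose that the algorithm stops.

Let it return $x$ after $N_j$ evaluations of $g^j$. Treat $A_jx$ as one more query, and complete the current group of $d_j$ queries arbitrarily. The number of groups is $E_j\le N_j/d_j+1$, and

$$\varepsilon\ge g^j(A_jx)\ge\tfrac l2(\vartheta_j/8)^{2(d_j+1)^{E_j}}.$$

Take logarithms twice and sum over $j$.

*(b)* Let $K=\lfloor p/2\rfloor$, fix $E\ge1$, and put

$$T=K(d-2)E,\qquad r_0=\frac1{8T},\qquad \bar r=(\vartheta r_0/4)^{(d-1)^E},\qquad\theta=M_0\bar r^3.$$

Here $\vartheta=\vartheta(d-2,M_0)$, and $M_0\le1/2$ is chosen below, independently of $E$. We bound from below the error of any algorithm that uses fewer than $T$ rounds.

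*The problem.* The variables are scalars $u_2,\dots,u_K$ and $v_1,\dots,v_K$, and vectors $w_1,\dots,w_K\in\mathbb R^{d-2}$. Set $u_1=u_{K+1}=0$. With $Q=\frac12\|\cdot\|^2$ on $\mathbb R^d$, the components are

$$\begin{aligned}
&h_k(u_k,\ v_k-\theta u_{k+1},\ w_k),&&1\le k\le K,\\
&Q(u_k,v_k,0),&&1\le k<K,\\
&Q\Big(0,\ \sum_k\theta^{k-1}v_k-2,\ 0\Big).
\end{aligned}\tag{19}$$

If $p$ is odd, repeat the last component. The matrices are thus fixed in advance, and only the $h_k$ depend on the queries. They have the form

$$h_k(u,v,w)=Q(u,v,w)+\chi\Big(\frac{u-\bar u_k}{r_0}\Big)\Big[\pi_k(w)+\chi\Big(\frac{w-c_k}{\bar r}\Big)\chi\Big(\frac v4\Big)\big(\theta\bar u_{k+1}v+\tfrac12\theta^2\bar u_{k+1}^2\big)\Big].\tag{20}$$

Here $\bar u_k\in[0,1/4]$ and $\bar u_1=\bar u_{K+1}=0$. The function $\pi_k$ and the minimizer $c_k$ of $\frac12\|\cdot\|^2+\pi_k$ will come from Lemma 4.2.

By the product rule, Lemma 4.2(i), and $\bar r\le r_0\le1$, all derivatives of $h_k-Q$ of order at most three are bounded by $CM_0$, where $C$ depends only on $d$. Choose $M_0\le M_1/C$. The conditions on the Hessians then hold. At the origin, every $g^j$ has value in $[-1,2]$ and gradient norm at most $2$, so $\Delta\le3+4/l$. Hence the problem belongs to $\mathcal P$.

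*The answers.* Pad the run to $T$ rounds, using the arguments $A_jx$ of the returned point as the queries of the last round. Divide the rounds into $K$ stages of length $(d-2)E$.

Before stage $k$, answer queries to $h_k$ using $Q$. At the start of stage $k\ge2$, choose $\bar u_k\in[0,1/4]$ at distance at least $r_0$ from the first coordinates of all earlier queries to $h_k$. This is possible because they exclude a set of length less than $2r_0T=1/4$.

During stage $k$, answer using $Q+\chi((u-\bar u_k)/r_0)\pi_k(w)$, constructing $\pi_k$ by Lemma 4.2. After stage $k$, the quantities $\pi_k$, $c_k$ and $\bar u_{k+1}$ are fixed, and we answer using (20).

All answers agree with (20). The first cutoff vanishes to all orders at the queries made before stage $k$, and the second does so at the queries made during stage $k$. For $d=3$, Lemma 4.2 is used in dimension one, so the agreement holds to all orders.

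*The solution.* By the intermediate value theorem, there is $\rho\in[1/2,1]$ with

$$\rho+\sum_k\theta^{k-1}\bar v_k=2,\qquad\bar v_k\triangleq\sqrt{\rho^2-\bar u_k^2}.$$

Indeed, the left side is at most $3/2$ at $\rho=1/2$ and at least $2$ at $\rho=1$. Note that $\bar u_k\le1/4<\bar v_k\le1$.

Let $\hat x$ have coordinates $\bar u_k,\bar v_k,c_k$. Near $\hat x$, all cutoffs equal $1$, and the $k$th component in the first line of (19) is

$$\tfrac12u_k^2+\tfrac12\big(v_k-\theta(u_{k+1}-\bar u_{k+1})\big)^2+\tfrac12\|w_k\|^2+\pi_k(w_k).$$

Hence every component equals $\rho^2/2$ at $\hat x$.

Put $\gamma_k=\theta^{k-1}/\bar v_k$. Give the last component of (19) weight $1/\rho$, and give $h_K$ weight $\gamma_K$. For $k<K$, give $h_k$ weight $\alpha_k=\gamma_k\bar u_{k+1}/\bar v_{k+1}$, and give $Q(u_k,v_k,0)$ weight $\gamma_k-\alpha_k\ge0$. At $\hat x$, the weighted sum has zero gradient in each $w_k$. Its derivatives in $v_k$ and, for $k<K$, in $u_{k+1}$ are

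$$\gamma_k\bar v_k-\theta^{k-1}=0,\qquad \gamma_{k+1}\bar u_{k+1}-\theta\alpha_k\bar v_k=0.$$

So $\hat x$ minimizes a convex combination of the components, all of which are active there. It therefore solves the problem.

The weights sum to at most $10$, and $\gamma_K\ge\theta^{K-1}$. By convexity of all components and strong convexity of $h_K$, the returned point satisfies

$$\psi(x)-\hat\psi\ge\frac l{20}\theta^{K-1}\|w_K-c_K\|^2\ge\frac l{20}\theta^{K-1}\bar r^2\ge\exp\big[-C''(d-1)^E\ln(E+1)\big],$$

where $C''$ is independent of $E$. Given $\varepsilon$, take the largest $E$ for which the right side exceeds $\varepsilon$. Then $E=(1-o(1))\ln\ln(1/\varepsilon)/\ln(d-1)$, and at least $T=K(d-2)E$ rounds are necessary. ■

The matrices in part (b) become more badly scaled as $\varepsilon$ decreases. The result shows that an iteration bound which is uniform in the matrices must contain the factor $p$, even for methods that use second derivatives.

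## 5. Conclusion

Under the smoothness and convexity assumptions of Polak and Wiest, and without strict complementary slackness, problem (1) can be solved from values and gradients at a superlinear rate that does not depend on the matrices. For Lipschitz Hessians, the leading term of the evaluation count is within a factor of 3 of the best possible for deterministic methods, and this factor tends to 1 as all the $d_j$ grow.

These results concern Algorithm 2.1, which uses bounds on the Hessians and on their variation. They control the error after a given number of evaluations, not the ratio of successive errors. Each iteration solves three explicit convex programs exactly, and these are more expensive than the quadratic program of Ref. 1. We have not analyzed their arithmetic cost or the effect of rounding errors, and we report no numerical experiments.
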